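\documentclass[a4paper,aps,onecolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\D}{\mathcal D}
\begin{document}
\title{Finite size corrections to all orders in the random assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the normalized average optimal cost of the $N\times N$ random assignment problem has an asymptotic expansion to all orders in the powers $N^{-k/(r+1)-l}$. The costs are independent, identically distributed and nonnegative, with finite mean. Near the origin their density is $w^r$ times a smooth positive function, with any $r>-1$. We determine the coefficients with $l=0$, which the replica computation left open for $k\ge2$. For $r=0$ we obtain the $N^{-2}$ correction in closed form. We also show that the replica expression for the $N^{-1}$ correction needs an additional term, which vanishes at $r=0$ and is negative for large $r$.
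\end{abstract}
\maketitle

\section{Introduction}

In the assignment problem we are given an $N\times N$ matrix of costs $w_{ij}\ge0$, and we look for the permutation $\pi$ that minimizes $\sum_iw_{i\pi(i)}$. In the \emph{random} assignment problem the costs are independent and identically distributed. We assume throughout that they have finite mean and that, on some interval $[0,w_0]$, their law has a density
\begin{equation}\label{law}
\rho_r(w)=w^r\eta(w),\qquad r>-1,\quad \eta\in C^\infty[0,w_0],\quad \eta(0)>0 .
\end{equation}
Let $\eta_k$ be the Taylor coefficients of $\eta$ at the origin, and let $q=r+1$. We study
\[
\hat E_r(N)=N^{-r/q}\,\E\min_\pi\sum_{i=1}^Nw_{i\pi(i)} .
\]
After multiplying the costs by a constant, we assume $\eta_0\Gamma(q)=1$. Put $a_k=\eta_k/\eta_0$ and
\[
\lambda(x)=\frac{x^r1_{x>0}}{\Gamma(q)},\qquad \Lambda(x)=\frac{x_+^q}{\Gamma(q+1)},\qquad
K^{(\beta)}f(y)=\int(x+y)^\beta\lambda(x+y)f(x)\,\dd x,\qquad K=K^{(0)} .
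\]

M\'ezard and Parisi \cite{MP85} used replicas to express the limit $\hat E_r$ of $\hat E_r(N)$ through the increasing solution $G$ of
\begin{equation}\label{MP}
G=Kg,\qquad g=\e^{-G}.
\end{equation}
Convergence was established by Aldous \cite{Aldous} for $r=0$, by W\"astlund \cite{Wastlund} for $r\ge0$ and by Larsson \cite{Larsson} for $r<0$. Salez \cite{Salez} proved existence and uniqueness for Eq.~\eqref{MP} when $r>0$. For exponential costs the exact value $\sum_{k\le N}k^{-2}$, conjectured by Parisi, was proved in Refs.~\cite{LW,NPS}. More recently, Mordant \cite{Mordant} obtained a central limit theorem for uniform costs, and Shkrob \cite{Shkrob} found the limiting free energy at every temperature.

For nonexponential laws, the published results on finite size corrections that we know of come from the replica method. The case $r=0$ was treated in Refs.~\cite{MP87,PR}. For general $r$, Caracciolo, D'Achille, Malatesta and Sicuro \cite{CDMS} derived
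\begin{subequations}\label{replica}
\begin{gather}
\hat E_r(N)=\hat E_r+\sum_{1\le k\le q}\frac{\Delta\phi^{(k)}_r}{N^{k/q}}+\frac{F^T_r+F^F_r}{N}+o\Big(\frac1N\Big),\\
F_r^T=-\iint(\lambda\Lambda)(x+y)\,g(x)g(y)\,\dd x\,\dd y,\qquad F_r^F=-\frac1{2\int G'^2g}.
\end{gather}
\end{subequations}
They computed $\Delta\phi_r^{(1)}$ and left the coefficients with $k\ge2$ open.

Our main result is a rigorous expansion with no restriction on the order.

\begin{theorem}\label{T1}
Let the costs have finite mean and satisfy Eq.~\eqref{law}. There are real numbers $c_{k,l}$, depending only on $r,\eta_0,\dots,\eta_k$, such that for every $A>0$
\[
\hat E_r(N)=\sum_{\substack{k,l\ge0\\ k/q+l<A}}\frac{c_{k,l}}{N^{k/q+l}}+O(N^{-A}).
\]
If $\eta$ is constant near the origin, then $c_{k,l}=0$ for $k\ge1$.
\end{theorem}

No logarithms or other exponents appear at any order. This contrasts with matching on the complete graph, where a term $N^{-3/2}$ is predicted at $r=0$ \cite{LPS}.

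To describe the coefficients, let $V$ be a random variable with $\mathbb P(V>y)=g(y)$, and let $\mu$ be its law. Write $\langle f_1,f_2\rangle=\int f_1f_2$. In $L^2(\R)$ define
\[
T=\sqrt g\,K\sqrt g,\quad \psi_0=\sqrt g\,G',\quad u=\sqrt g\,G,\quad \ell_z=\sqrt g\,\Lambda(\cdot+z),\quad
\hat\ell=\ell_V-u-(G(V)-1)Tu .
\]
Let $\Pi$ be the orthogonal projection on $\psi_0^\perp$. We shall see that $T\psi_0=\psi_0$, $\|T\Pi\|<1$ and $\hat\ell\perp\psi_0$.

\begin{theorem}\label{T2}
The coefficients of Theorem \ref{T1} satisfy the following.

(i) Let $G_t=G+tG_1+t^2G_2+\cdots$ be the formal solution of $G_t=\sum_ia_it^iK^{(i)}\e^{-G_t}$, obtained by inverting $1+T$ at each order. Then
\begin{equation}\label{series}
\sum_{k\ge0}c_{k,0}t^k=\int\big[(2+G_t(y))\e^{-G_t(y)}-2\cdot1_{y<0}\big]\dd y .
\end{equation}
In particular, with $k_1=\sqrt g\,K^{(1)}g$,
\begin{equation}\label{c2}
c_{1,0}=-a_1\langle g,K^{(1)}g\rangle,\qquad
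c_{2,0}=-a_2\langle g,K^{(2)}g\rangle+a_1^2\langle k_1,(1+T)^{-1}k_1\rangle .
\end{equation}

(ii) We have $c_{0,1}=F_r^T+F_r^F+\delta_r$, where
\begin{equation}\label{delta}
\delta_r=\tfrac12\E\langle\hat\ell,(1-T^2)^{-1}\hat\ell\rangle-\tfrac12\|\Pi u\|^2 .
\end{equation}

(iii) We have $\delta_0=0$, whereas $\delta_r\sim-(\zeta(2)-1)(2-\zeta(2))/(\e r^2)$ as $r\to\infty$.
\end{theorem}

Part (i) gives every $\Delta\phi_r^{(k)}=c_{k,0}$, and it agrees with Ref.~\cite{CDMS} for $k=1$. By part (iii), Eq.~\eqref{replica} fails for the pure power law when $r$ is large.

\begin{theorem}\label{T3}
Under the hypotheses of Theorem \ref{T1}, let $r=0$ and $\eta_0=1$. Put $\beta_1=1+\eta_1$, $\beta_2=1+\frac32\eta_1+\eta_2$ and $Q=8\zeta(4)+8\zeta(5)-4\zeta(2)\zeta(3)$. Then
\[
\hat E_0(N)=\zeta(2)-\frac{1+2\zeta(3)\beta_1}{N}+\frac{\frac12+2\zeta(3)\beta_1-6\zeta(4)\beta_2+Q\beta_1^2}{N^2}+O(N^{-3}).
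\]
For costs uniform on $[0,1]$ we have $\beta_1=\beta_2=1$, and the coefficient of $N^{-2}$ is $5.4549\ldots$
\end{theorem}

The proof starts from an exact identity of Xu \cite{Xu}. We then give each column a weight and show that every derivative of the average cost in these weights grows more slowly than any power of $N$. This is the main step. Its difficulty is that $\lambda$ is not smooth, so we cannot differentiate repeatedly before averaging. A variant of G\"otze's scheme for symmetric functions \cite{Gotze} turns the derivative bounds into an expansion.

In Section \ref{S2} we introduce the weighted system and locate its saddle point. Section \ref{S3} proves Theorem \ref{T1}. In Section \ref{S4} we evaluate the coefficients and treat $r=0$. Section \ref{S5} deals with large $r$, and Section \ref{S6} concludes.

\section{The weighted system}\label{S2}

\subsection{Reduction to exponential variables}

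Suppose that the rows of a cost matrix are independent copies of an integrable vector $w\in\R^N$. The identity of Xu \cite[Section 2]{Xu}, of which Appendix \ref{AA} contains a proof, is
\begin{equation}\label{Xu}
\E\min_\pi\sum_iw_{i\pi(i)}=N\,\E W(p),\qquad W(p)=\sup_{v\in\R^N}\big[p\cdot v-\E\max_j(v_j-w_j)\big],
\end{equation}
where $p$ is uniform on the simplex of probability vectors.

Near the origin, the hazard rate of the law \eqref{law} is $\lambda(w)\Theta(w,\Lambda(w))$, where
\[
\Theta(w,z)=\frac{\eta(w)}{\eta_0-zq\int_0^1s^r\eta(sw)\,\dd s}.
\]
Extend $\Theta$ from a small neighborhood of the origin to a smooth function $\R^2\to[\frac12,2]$ with $\Theta-1$ compactly supported. Our estimates use only these properties and $\Theta(0,0)=1$. For $t=(t_1,t_2)$ let
\[
\lambda_t(x)=\lambda(x)\Theta(t_1x,t_2\Lambda(x)),\qquad\Lambda_t(x)=\int_{-\infty}^x\lambda_t ,
\]
and let $K_t$ be the operator with kernel $\lambda_t(x+y)$. The rescaled costs $N^{1/q}w_{ij}$ have hazard rate $\lambda_t/N$ on an interval $[0,2cN^{1/q}]$, with $t=(N^{-1/q},N^{-1})$.

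Consider now $n$ columns with \emph{weights} $b_k$ and \emph{potentials} $v_k\in\R$. Given constants $C_0,c_0>0$, we call $(b,t)$ \emph{admissible} if
\[
0\le b_k\le2/n,\qquad\sum_k|b_k-1/n|\le C_0/n,\qquad|t|\le n^{-c_0}.
\]
From now on $n$ is large and $(b,t)$ is admissible. The positive constants $C,c$ do not depend on $n,b,t,v$. Define
\begin{gather*}
\mathsf G(x)=\sum_kb_k\Lambda_t(x+v_k),\qquad f=\e^{-\mathsf G},\qquad\phi=\int(g-f)\,\dd x,\\
H_j=(K_tf)(v_j),\qquad p_j=b_jH_j=\partial_{v_j}\phi,\qquad\xi_j=\e^\phi H_j,\\
W=p\cdot v-\phi+\E V=\int\sum_kb_k(x+v_k)\lambda_t(x+v_k)f(x)\,\dd x .
\end{gather*}
Then $\sum_jp_j=1$ and $\e^\phi=\sum_jb_j\xi_j$. Adding a constant to all potentials adds it to $\phi$ and leaves the $H_j$ unchanged.

Since $H_j=\int\lambda_t(w)f(w-v_j)\dd w$, the $\xi_j$ are ordered as the $v_j$. For positive weights, the same formula gives
\begin{equation}\label{mono}
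\text{if $v'-v$ is not constant and is maximal at $j$, then }H_j(v')>H_j(v).
\end{equation}
Hence $v\mapsto\xi$ is injective. It is onto $(0,\infty)^n$: as $\phi-\max v$ is bounded below, $p\cdot v-\phi$ attains its maximum for every positive probability vector $p$. A column of weight zero does not affect the others, and its $\xi_j$ increases from $0$ to $\infty$ with $v_j$. So the map is a bijection in that case too.

Fix a smooth cutoff $0\le h\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Choose $v$ so that the $\xi_j$ are independent exponential variables of mean one, and put
\[
\chi(b,t)=\E F_0,\qquad F_0=h(\phi)\e^\phi W .
\]
The function $\chi$ is symmetric in the weights and is unchanged when a zero weight is appended.

We discard the null set of ties $v_j=v_k$. Away from it,
\begin{equation}\label{jac}
\dd\ln\xi_j=\sum_{k\ne j}\frac{b_kJ_{jk}}{H_j}\,\dd(v_j-v_k)+\dd\phi,\qquad J_{jk}=\int\lambda_t(x+v_j)\lambda_t(x+v_k)f(x)\,\dd x .
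\end{equation}
The Jacobian is positive, being a sum over spanning trees. A related density appears, for uniform costs, in Ref.~\cite{Mordant}. Set
\[
R=2+\|v\|_\infty,\quad Z_k=\xi_k+|\ln\xi_k|,\quad Z=\max_kZ_k,\quad\sigma=\min(q,1),\quad\kappa(y)=1+|y|^{\sigma-1}.
\]

\begin{lemma}\label{L1}
We have $R^{-C}\le H_j/f(-v_j)\le R^C$ and $R^{-C}H_jH_k\le J_{jk}\le R^CH_j\kappa(v_j-v_k)$. The upper bounds persist if a fixed polynomial in $|x|$ is inserted in the integrals defining $H_j$ and $J_{jk}$. For every vector $\dot v$,
\begin{equation}\label{max}
\|\dot v\|_\infty\le R^C\max_j|\dd\ln\xi_j(\dot v)| .
\end{equation}
If $|\phi|\le1$, then $R\le CZ^{2/q}$.
\end{lemma}

\begin{proof}
The function $\mathsf G$ is increasing and satisfies $c(x-R)_+^q\le\mathsf G(x)\le C(x+R)_+^q$. On $[-2R,2R]$ it is $\sigma$-H\"older with constant $R^C$. So for $|y|\le R$,
\begin{equation}\label{tail}
\frac{f(w-y)}{f(-y)}\ge\frac34\quad(0\le w\le R^{-C}),\qquad \frac{f(w-y)}{f(-y)}\le\e^{-cw^q}\quad(w\ge R^C).
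\end{equation}
Substituting $x=w-v_j$ gives the bounds on $H_j$ and $J_{jk}$. For the lower bound on $J_{jk}$ take $v_j<v_k$. For the upper bound when $q<1$, use $\lambda(w)\lambda(w+y)\le C|y|^{q-1}\lambda(\min(w,w+y))$.

Next, $\dot\phi=p\cdot\dot v=\sum_jp_j\,\dd\ln\xi_j(\dot v)$. If $\dot v$ is maximal at $j$, Eq.~\eqref{jac} gives
\begin{equation}\label{doeblin}
\dd\ln\xi_j(\dot v)\ge R^{-C}(\dot v_j-\dot\phi)+\dot\phi .
\end{equation}
Applying this to $\pm\dot v$ proves Eq.~\eqref{max}.

Finally let $|\phi|\le1$ and $\mathsf G(x_0)=1$. Then $\Lambda_t(x_0+v_k)\le\e H_k\le CZ$, so $x_0+v_k\le CZ^{1/q}$. It also follows that the columns with $v_k>-x_0$ have total weight at least $c/Z$. Hence $\mathsf G(x_0+w)\ge cw^q/Z$ for $w>0$. This gives $|\phi+x_0|\le CZ^{1/q}$ and, when $x_0+v_k<0$,
\[
\e^{-Z-1}\le H_k\le CZ\exp(-c|x_0+v_k|^q/Z).
\]
The last claim follows.
\end{proof}

Let $L=(\ln n)^{5/q}$, and define the typical set
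\[
\Omega=\Big\{Z\le\ln^2n,\quad\sup_{x>0}\big|n^{-1}\#\{k:\xi_k>x\}-\e^{-x}\big|\le n^{-1/3}\Big\}.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, its complement has probability $O(n^{-\infty})$, that is, smaller than every power of $1/n$. On $\Omega$ we have $|\phi|\le L^Cn^{-1/3}$ and $R\le L$. We call a quantity \emph{negligible} if it is $O(\e^{-cL^q})$. On $\Omega$, such a quantity stays negligible after division by any $\xi_k$.

\begin{lemma}\label{L2}
For $n=N$, $b_k=1/N$ and $t=(N^{-1/q},N^{-1})$, we have $\hat E_r(N)=\chi(b,t)+O(N^{-\infty})$.
\end{lemma}

\begin{proof}
Let $\tilde w_j$ be independent with hazard rate $\lambda_t/N$. Then $f$ is the tail function of $\min_j(\tilde w_j-v_j)$, so $W$ is the function $\tilde W(p)$ of Eq.~\eqref{Xu} for these costs. The vector $p$ is uniform on the simplex and independent of $\e^\phi=N^{-1}\sum\xi_j$. Hence $\chi=(1+O(\e^{-cN}))\E\tilde W(p)$.

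Let $w_j$ be the true rescaled costs, for which $\hat E_r(N)=\E W(p)$. Couple them so that $w_j=\tilde w_j$ whenever either is below $2cN^{1/q}$. Fix $v\in\Omega$. The index $j^*$ maximizing $v_j-\tilde w_j$ has law $p$, so
\[
p\cdot v-\E\max_j(v_j-w_j)\le W(p)\le\E w_{j^*}.
\]
With $\tilde w$ in place of $w$, both ends equal $\tilde W(p)$. Since $\|v\|_\infty\le L$, the replacement matters only when all entries exceed $cN^{1/q}$. On that event $\sum_j(w_j+\tilde w_j)$ has exponentially small expectation. Outside $\Omega$ we use $0\le W,\tilde W\le CN^{1/q}$.
\end{proof}

\subsection{The saddle point}

Let $\mathcal P$ be the space of smooth functions on $\R$ that grow at most polynomially, as do all their derivatives. Let $\mathsf A=1-T^2+\langle u,\cdot\rangle u$. The following facts are proved in Appendix \ref{AB}.

\begin{lemma}\label{LG}
Exactly one increasing bijection $G:\R\to(0,\infty)$ solves Eq.~\eqref{MP}. It belongs to $\mathcal P$, and $\mu$ has a positive density bounded by $C\e^{-c|y|^q}$. If $P\in\mathcal P$ and $\beta\ge0$, then $K^{(\beta)}(gP)/G'\in\mathcal P$, with bounds linear in those of $P$. The operator $T$ is compact and self-adjoint, $T\psi_0=\psi_0$, and $\|T\Pi\|<1$. Both $1+T$ and $\mathsf A$ are invertible on every Sobolev space $H^s$, $s\ge0$.
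\end{lemma}

We solve $G_t=K_t\e^{-G_t}$ as a formal series $\sum_\gamma t^\gamma G_\gamma$ with $G_0=G$. At order $\gamma\ne0$ the equation reads $G_\gamma+K(gG_\gamma)=G'P$, where $P\in\mathcal P$ is built from lower orders. Thus $\sqrt g\,G_\gamma=(1+T)^{-1}(\psi_0P)$, and this function has bounded derivatives. Using the equation twice, we get first $G_\gamma\in\mathcal P$ and then $G_\gamma\in G'\mathcal P$.

Let $\mathcal E(t)$ be the right-hand side of Eq.~\eqref{series} for this series in two variables. A superscript $[m]$ denotes the part of degree less than $m$.

\begin{lemma}\label{L4}
On $\Omega$ we have $|W-\mathcal E^{[m]}(t)|\le L^C(n^{-1/3}+|t|^m)$ for every $m\ge1$. Moreover, for some $c\in(0,\frac13)$ depending only on $c_0$,
\begin{equation}\label{LLN}
\max_k|v_k-G^{-1}(\xi_k)|\le n^{-c},\qquad\sup_y\Big|\sum_kb_k1_{v_k>y}-g(y)\Big|\le n^{-c}.
\end{equation}
\end{lemma}

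\begin{proof}
Write $\varepsilon$ for any bound $L^C(n^{-1/3}+|t|^m)$, and let $\tilde g=(\e^{-G_t})^{[m]}$. On $[-4L,4L]$, the function $G_t^{[m]}$ and its derivative equal $G$ and $G'$ up to factors $1+O(L^C|t|)$. So we can define $v_k^0\in[-L,L]$ by $G_t^{[m]}(v_k^0)=\xi_k$.

The function $\sum_kb_k1_{v_k^0>y}$ equals $\tilde g(y)+O(\varepsilon)$ and vanishes for $y>L$. Its image under $K_t$ is the function $\mathsf G$ of $v^0$. Hence $\mathsf G=G_t^{[m]}+O(\varepsilon)$ and $f=\tilde g\,(1+O(\varepsilon))$ on $[-4L,4L]$. Applying $K_t$ again and dropping negligible tails, we find
\[
H_k(v^0)=\xi_k(1+O(\varepsilon)),\qquad\phi(v^0)=\int(g-\tilde g)+O(\varepsilon).
\]
So the vectors $\ln\xi$ of $v$ and of $v^0-\phi(v^0)$ differ by $O(\varepsilon)$. They have the same ordering, so the segment joining them meets no ties. Integrating Eq.~\eqref{max} along it gives $v_k=v_k^0-\phi(v^0)+O(\varepsilon)$. The case $m=1$ proves Eq.~\eqref{LLN}.

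Finally, $W=\sum_kb_k\xi_kv_k^0-\phi(v^0)+\E V+O(\varepsilon)$. Write $v_k^0=\int_{-L}^L(1_{v_k^0>y}-1_{y<0})\dd y$, and use $\sum_kb_k\xi_k1_{\xi_k>x}=(1+x)\e^{-x}+O(\varepsilon)$. This gives $W=\mathcal E^{[m]}(t)+O(\varepsilon)$.
\end{proof}

\section{Expansion to all orders}\label{S3}

Theorem \ref{T1} will follow from the next estimate.

\begin{proposition}\label{P}
The function $\chi$ is smooth on the admissible set, including its boundary. For every $\epsilon>0$, each partial derivative of fixed order in $(b,t)$ is $O(n^\epsilon)$, uniformly on that set.
\end{proposition}

With $s_j=-\e^{-\xi_j}$, we have $\chi=\int_{\R^n}F_0\,\dd s_1\wedge\dots\wedge\dd s_n$. A derivative in $b$ or $t$ can act on any of the $n$ factors, which we call \emph{rows}. Our task is to remove the resulting factor $n$.

\subsection{An inequality for Jacobians}

In this subsection the weights are positive. Fix $0<c_1<c\sigma/4$, with $c$ as in Eq.~\eqref{LLN}, and put
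\[
|\dot v|_*=\|\dot v\|_\infty+n^{c_1}\sum_kb_k|\dot v_k| .
\]
We say that a one-form $\omega$ has \emph{size $\varepsilon$ in row $j$} if, on $\Omega$,
\begin{equation}\label{size}
\omega=\sum_{k\ne j}w_k\,\dd(v_j-v_k)+\omega',\qquad|w_k|\le\varrho_k(v_j-v_k),\qquad|\omega'(\dot v)|\le\varepsilon|\dot v|_* ,
\end{equation}
for some nonnegative functions $\varrho_k$ of one variable with $\sum_k\int_{-2L}^{2L}\varrho_k\le\varepsilon$. The next lemma is in the spirit of the Chern--Levine--Nirenberg inequalities.

\begin{lemma}\label{L5}
Let $S$ be a set of indices of bounded cardinality.

(a) For $j\in S$, let $y_j$ be either $\phi$ or a difference $v_j-v_{\pi(j)}$. For nonnegative functions $\varrho_j$, and $\Upsilon\ge0$ depending only on $(\xi_k)_{k\notin S}$,
\[
\int_{\R^n}\Upsilon\prod_{j\in S}\varrho_j(y_j)\,\Big|\bigwedge_{j\in S}\dd y_j\wedge\bigwedge_{k\notin S}\dd s_k\Big|\le\E\Upsilon\prod_{j\in S}\int\varrho_j .
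\]

(b) If $\omega_j$ has size $\varepsilon_j$ in row $j$, then
\[
\int_\Omega\Big|\bigwedge_{j\in S}\omega_j\wedge\bigwedge_{k\notin S}\dd s_k\Big|\le L^C\prod_{j\in S}\varepsilon_j .
\]
\end{lemma}

\begin{proof}
(a) The product vanishes if $\pi$ has a cycle or if $\phi$ occurs twice. Otherwise it suffices, by the area formula, to show that $v\mapsto((y_j)_{j\in S},(\xi_k)_{k\notin S})$ is injective. Let $v,v'$ have the same image, and suppose that $v'-v$ is not constant.

If $\phi$ does not occur, following $\pi$ shows that both the maximum and the minimum of $v'-v$ are attained outside $S$. Then Eq.~\eqref{mono} gives both $\phi(v')<\phi(v)$ and $\phi(v')>\phi(v)$. If $\phi$ occurs once, at least one of the two extremes is attained at some $k\notin S$, while $H_k(v')=H_k(v)$. This also contradicts Eq.~\eqref{mono}. So $v'-v$ is constant, and equality of one $\xi_k$ makes it zero.

(b) We first prove a claim by a Caccioppoli estimate. Let $v\in\Omega$, $\|\dot v\|_\infty=1$, and $\dd\xi_k(\dot v)=0$ for all $k\notin S$. Then
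\begin{equation}\label{claim}
|\dot v|_*\le2,\qquad|\dot v_k|<1\quad(k\notin S).
\end{equation}
The matrix $\mathcal Q_{kl}=p_k\partial_{v_l}\ln\xi_k$ is symmetric. By Eq.~\eqref{jac} and Lemma \ref{L1},
\[
\mathcal Q(x,x)=\tfrac12\sum_{k\ne l}b_kb_lJ_{kl}(x_k-x_l)^2+(p\cdot x)^2\ge L^{-C}\sum_kp_kx_k^2 .
\]
Let $\delta=n^{-c}$ and $\zeta_k=\min(1,\min_{j\in S}|v_k-v_j|/\delta)$. Since $\zeta$ vanishes on $S$, we have $\mathcal Q(\dot v,\zeta^2\dot v)=0$. Therefore
\[
\mathcal Q(\zeta\dot v,\zeta\dot v)=-\tfrac12\sum_{k\ne l}\mathcal Q_{kl}\dot v_k\dot v_l(\zeta_k-\zeta_l)^2\le L^C\sum_{k\ne l}b_kb_l\kappa(v_k-v_l)(\zeta_k-\zeta_l)^2\le L^C\delta^\sigma .
\]
In the last step we used $\kappa(v_k-v_l)(\zeta_k-\zeta_l)^2\le2\delta^{\sigma-1}$, and the fact that the columns with $\zeta_k<1$ have weight $O(\delta)$ by Eq.~\eqref{LLN}. The columns with $H_k\le\delta^{\sigma/2}$ have weight $O(\delta^{\sigma/2})$. Applying the Cauchy--Schwarz inequality to the remaining ones gives $\sum b_k|\dot v_k|\le L^C\delta^{\sigma/4}\le n^{-c_1}$. In particular $|\dot\phi|\le L^Cn^{-c_1}$, so Eq.~\eqref{doeblin} excludes $\dot v_k=\pm1$ for $k\notin S$. This proves Eq.~\eqref{claim}.

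Now expand the product according to Eq.~\eqref{size}. In a given term, let $S'$ be the set of rows that carry a form $\omega_j'$. The other rows of $S$ carry forms $\dd(v_j-v_{\pi(j)})$, and we may assume that the rows outside $S'$ are linearly independent. On their common kernel, following $\pi$ and using Eq.~\eqref{claim} shows that $|\dot v|_*\le2\max_{i\in S'}|\dot v_i|$. So, modulo these rows, $\omega'_j$ is a combination of the $\dd v_i$, $i\in S'$, with coefficients of total absolute value at most $2\varepsilon_j$.

We thus get an upper bound by replacing each $\omega'_j$ with $2\varepsilon_j\dd v_j$. Finally, write
\begin{equation}\label{dv}
\dd v_j=\dd\phi+\sum_kp_k\,\dd(v_j-v_k),
\end{equation}
note that $p_k\le L^C/n$ and $|\phi|\le1$ on $\Omega$, and apply (a).
\end{proof}

\subsection{A compensating flow}

When a weight $b_a$ varies, we move the potentials so that the $\xi_j$ stay almost fixed. Approximate transport maps play a similar role in random matrix theory \cite{BFG}. The exact response has a cusp at $v_a$, which we smooth at scale $1/M$. Here $M=n^\epsilon$, with $\epsilon$ small.

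Put
\[
\mathcal H(z)=\int\Lambda(x+z)g(x)\,\dd x,\qquad\nu_z=T\ell_z-\mathcal H(z)u,\qquad\Delta(w)=\Lambda(w)h(Mw).
\]
Let $\nu_z^M$ be obtained by using the smooth function $\Lambda-\Delta$ instead of $\Lambda$ in $\ell_z$ and $\mathcal H$. Then $\|\nu_z-\nu_z^M\|\le CM^{-q}$. Define $\theta^0$ by $\psi_0\,\theta^0(\cdot,z)=\mathsf A^{-1}\nu_z^M$. Written out, this is
\begin{equation}\label{theta}
G'\theta^0=K(gP^0)-G\int gP^0,\qquad P^0=(\Lambda-\Delta)(\cdot+z)+K(gG'\theta^0).
\end{equation}
By Lemma \ref{LG}, each Sobolev norm of $\psi_0\partial_z^i\theta^0$ is at most $(M+|z|)^C$. Equation \eqref{theta} then bounds each derivative of $P^0$, and next of $\theta^0(y,z)$, by $(M+|y|+|z|)^C$. We set
\[
\theta(y,z)=\theta^0(y,z)\,h\Big(\frac y{2L}\Big)h\Big(\frac z{2L}\Big),\qquad\D_a=\partial_{b_a}+\sum_k\theta(v_k,v_a)\,\partial_{v_k}.
\]
A \emph{word} is a product of operators $\partial_{b_a}$, $\partial_{t_i}$ and $\D_a$. In the next lemma the exponents $C$ depend on the length of the word, but not on $\epsilon$ or $C_0$.

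\begin{lemma}\label{L6}
Let $X$ be a word and $\tau=Xs_j$. Put $\hat b_k=1$ if $k=j$ or $k$ occurs in $X$, and $\hat b_k=b_k$ otherwise.

(a) The functions $XF_0$ and $\tau$ are continuous, and smooth away from ties. On $\{|\phi|\le1\}$ we have $|XF_0|\le(MR)^C$ and
\[
\dd\tau=\sum_{k\ne j}w_k\,\dd(v_j-v_k)+\sum_kw'_k\,\dd v_k,\qquad
\frac{|w_k|}{\kappa(v_j-v_k)},\ |w_k'|\le(MR)^C\,\hat b_k\,\xi_j\e^{-\xi_j}.
\]
If $X$ is not empty, then also $|\tau|\le(MR)^C\xi_j\e^{-\xi_j}$. In particular, $\dd\tau$ has size $M^C$ in row $j$.

(b) If $a\ne j$ and $\epsilon$ is small enough, $\dd(\D_as_j)$ has size $L^CM^{-q}$ in row $j$.
\end{lemma}

\begin{proof}
(a) We exhibit a class of integrals that is stable under words. Let $\mathbf z$ list the potentials whose indices occur in $X$. An \emph{amplitude} is a function $\alpha(w,y,\mathbf z,t)$, smooth for $w>0$, such that each $(w\partial_w)^i\partial^\beta_{y,\mathbf z,t}\alpha$ is bounded by a power of $M+w+|y|+|\mathbf z|$. Both $\lambda_t/\lambda$ and $\Lambda_t/\Lambda$ are amplitudes. A \emph{field} is a function of $x$ of one of three kinds:
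\begin{itemize}
\item a term $\Lambda(x+v_k)\alpha(x+v_k,v_k,\mathbf z,t)$, with $k$ occurring in $X$;
\item the sum of such terms over all $k$, with weights $b_k$;
\item a smooth function of $(x,\mathbf z)$, vanishing for $|x|>2L$, with derivatives bounded by powers of $M$.
\end{itemize}
For fields $B_1,\dots,B_i$, consider
\[
A=\int B_1\cdots B_if\,\dd x\quad(i\ge1),\qquad A_j=\int\lambda(x+v_j)\alpha(x+v_j,v_j,\mathbf z,t)B_1\cdots B_if\,\dd x\quad(i\ge0).
\]
Thus $W$ is of type $A$ and $H_j$ is of type $A_j$. Sums of each type are clearly stable under $\partial_{b_a}$ and $\partial_{t_i}$.

For $\D_a$, freeze $z=v_a$. Replace $v_k$ by $v_k+s\theta(v_k,z)$, and at the same time change the integration variable from $x$ to $x-s\theta(-x,z)$. Then $w=x+v_k$ becomes
\[
w\Big(1+s\int_0^1\partial_y\theta(v_k-s'w,z)\,\dd s'\Big).
\]
So, on differentiating at $s=0$, the singular variable $w$ is acted upon only by $w\partial_w$ times an amplitude. The Jacobian contributes the field $\partial_y\theta(-x,z)$. Hence both types are stable under $\D_a$. Likewise, each of our operators maps $\phi$ to a sum of integrals of type $A$. Away from ties, every coordinate direction is locally of the form $\sum_k\theta(v_k)\partial_{v_k}$ for some smooth $\theta$, so the same computation proves smoothness.

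For nonempty $X$, it follows that $\e^{\xi_j}\tau$ is a polynomial in $\e^\phi$ and in integrals of the two types. Each monomial contains a factor of type $A_j$. Lemma \ref{L1} gives $|A|\le(MR)^C$, $|\partial_{v_k}A|\le(MR)^C\hat b_k$ and $|A_j|\le(MR)^CH_j$. To compute $\dd A_j$, first substitute $x=w-v_j$. Derivatives in the arguments $w+v_k-v_j$ give the terms in $\dd(v_j-v_k)$, which are bounded as $J_{jk}$ is. All other derivatives give the terms in $\dd v_k$, which are bounded as $H_j$ is. This proves (a).

(b) Here $\tau=\e^{\phi-\xi_j}(\D_aH_j+H_j\D_a\phi)$. We use a bar to mean that $\sum_kb_k\delta_{v_k}$ is replaced by $\mu$ and $t$ by $0$. Barred quantities depend only on $(y,z)=(v_j,v_a)$, and $\bar f=g$, $\bar\phi=0$. We first show that $\dd\tau-\dd\bar\tau$ has size $M^Cn^{-c'}$, with $c'>0$ independent of $\epsilon$.

On $\Omega$ we may restrict the integrals to $|x|\le4L$, with negligible error. By Eq.~\eqref{LLN} and an integration by parts, every field is within $M^Cn^{-c'}$ of its barred version, and $f/g$ is equally close to $1$. Therefore
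\begin{equation}\label{bar}
|A-\bar A|\le M^Cn^{-c'},\qquad|A_j-\bar A_j|\le M^Cn^{-c'}H_j .
\end{equation}
The same comparison applies to the terms of $\dd A$ and $\dd A_j$ that come from the explicit dependence on $y$ and $z$, with a factor $\kappa(y-z)$ in the coefficient of $\dd(y-z)$. Forms $\sum_kO(M^Cb_k)\dd v_k$, which include $\dd\phi$, have size $M^Cn^{-c_1}$.

There remain the terms of $\dd A_j$ in which a summed field, possibly $\mathsf G$, is differentiated in its arguments $x+v_k$. Split them with the cutoff $h((x+v_k)/\delta)$, where now $\delta=n^{-c_1/2}$. In the part with $x+v_k\le\delta$, the coefficient of $\dd(v_j-v_k)$ is bounded by $\varrho_k(v_j-v_k)$, where
\[
\varrho_k(s)=M^Cb_k\int_0^{5L}\lambda(w)\lambda(w-s)1_{w-s\le\delta}\,\dd w,\qquad\int\varrho_k\le M^Cb_k\delta^q .
\]
The barred counterpart is $O(M^C\delta^q)\dd v_j$, because $\mu$ has a bounded density. In the other part, the differentiated kernel has supremum and variation at most $M^C/\delta$. Its terms in $\dd v_k$ have size $M^Cn^{-c_1}/\delta$. By Eq.~\eqref{LLN}, its coefficient of $\dd v_j$ differs from the barred one by no more than that. This proves the bound on $\dd\tau-\dd\bar\tau$.

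The computation of $\D_a$ in (a) is also valid for the measure $\mu$. For that measure we can instead differentiate directly, and we find
\[
\overline{\D_a\xi_j}=G'\theta-K(gP)+G\int gP,\qquad P=\Lambda(\cdot+z)+K(gG'\theta).
\]
Subtract Eq.~\eqref{theta}. For $|y|,|z|\le L$, the cutoff in $\theta$ causes an error that is negligible together with its first derivatives. Up to this error,
\begin{equation}\label{defect}
\overline{\D_a\xi_j}=G(y)\int g(w-z)\Delta(w)\,\dd w-\int\lambda(w)g(w-y)\Delta(w+z-y)\,\dd w .
\end{equation}
Now $\|\Delta\|_\infty+\|\Delta'\|_1\le CM^{-q}$. In the differential of $\bar\tau=g(y)\overline{\D_a\xi_j}$, the term containing $\Delta'$ is a multiple of $\dd(y-z)$. Its coefficient is bounded by $\int_0^{3L}\lambda(w)|\Delta'(w+z-y)|\dd w$, whose integral over $y-z$ is at most $L^CM^{-q}$. All other coefficients are $O(L^CM^{-q})$. It remains to choose $\epsilon$ so that $M^Cn^{-c'}\le M^{-q}$.
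\end{proof}

\subsection{Derivatives of all orders}

\begin{proof}[Proof of Proposition \ref{P}]
Consider integrals
\[
I(b,t)=\int_{\R^n}(X_0F_0)\;\dd(X_1s_1)\wedge\dots\wedge\dd(X_ns_n),
\]
where the $X_j$ are words of bounded total length. Call row $j$ \emph{small} if $X_j=\D_a$ for some $a\ne j$. Let $m$ be the number of small rows, and let $d$ be the total length of all the other words, including $X_0$.

For fixed $n$, Lemmas \ref{L1} and \ref{L6}(a) bound the integrand by a constant times $\e^{-cR^{q/2}}$ times a sum of products of factors $\kappa(v_j-v_k)$. Each product runs over the edges of a forest, since cycles cancel in the exterior product. This bound is integrable and uniform in $(b,t)$. Derivatives in $(b,t)$ produce integrands of the same form, so $I$ is smooth up to the boundary. It therefore suffices to prove our bounds for positive weights.

\emph{Step 1: no derivatives.} We claim that
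\begin{equation}\label{base}
|I|\le L^CM^{C_d-qm},
\end{equation}
where $C_d$ increases with $d$ and does not depend on $m$, $\epsilon$ or $C_0$. On $\Omega$ this follows from Lemmas \ref{L5}(b) and \ref{L6}, with $S$ the set of rows whose word is not empty.

On the complement, use Eq.~\eqref{dv} to write each row $j\in S$ in terms of $\dd\phi$ and the $\dd(v_j-v_k)$. The coefficient of each such $\dd y_j$ is at most $(nR)^C\e^{-Z_j/2}\kappa(y_j)/(1+y_j^2)$. Let $Z'=\max_{k\notin S}Z_k$. Let $\mathcal B$ be the event that the empirical tail of $(\xi_k)_{k\notin S}$ deviates from $\e^{-x}$ by more than $n^{-1/3}/2$. Outside $\Omega$, and for $|\phi|\le1$,
\[
R^C\prod_{j\in S}\e^{-Z_j/2}\le\Upsilon=C\e^{Z'/4}\big(\e^{-\ln^2n/8}+1_{\mathcal B}\big).
\]
Since $\E\e^{Z'/2}\le Cn$, we have $\E\Upsilon=O(n^{-\infty})$. Lemma \ref{L5}(a) completes the proof of Eq.~\eqref{base}.

\emph{Step 2: derivatives in the weights.} We claim that every derivative of order $l$ in $b$ satisfies
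\begin{equation}\label{ind}
|\partial^\alpha I|\le L^CM^{C_{d+2l}} .
\end{equation}
An operator applied to one factor raises $d$ by at most $2$ and lowers $m$ by at most $1$. Direct differentiation therefore gives
\[
|\partial^\alpha I|\le n^lL^CM^{C_{d+2l}-q(m-l)},
\]
which proves Eq.~\eqref{ind} when $m\ge l+l/(q\epsilon)$. For the other cases we use induction on $l$ and, for each $l$, downward induction on $m$, for all $C_0$ at once.

Write $\partial^\alpha=\partial^{\alpha'}\partial_{b_a}$. The vector field $\D_a-\partial_{b_a}$ is smooth and bounded, and its flow preserves the set of ties. The Lie derivative of the integrand along it is integrable, so it has integral zero. We may therefore compute $\partial_{b_a}I$ by applying $\D_a$ to $X_0F_0$ and to each $X_js_j$ in turn.

Call $j$ \emph{unused} if $X_j$ is empty and $j$ occurs neither in a word nor in $\partial^\alpha$. The factor $X_0F_0$ and the used rows give a bounded number of terms, each with $l-1$ derivatives left. These are covered by the induction on $l$.

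An unused row $j$ gives an integral $I_j$ with the same $d$ and with $m+1$ small rows. This integral vanishes when $b_j=0$. Indeed, $v_j$ then occurs only in $\tau=\D_as_j$, and the integration over $v_j$ gives $\int\partial_{v_j}\tau\,\dd v_j$. That is zero, because $\tau$ is continuous and tends to $0$ at $\pm\infty$, by Lemmas \ref{L1} and \ref{L6}(a). Consequently
\[
\sum_{j\text{ unused}}\partial^{\alpha'}I_j=\sum_{j\text{ unused}}\int_0^{b_j}\partial^{\alpha'}\partial_{b_j}I_j\;\dd b_j .
\]
Along these integrals the weights are admissible with $C_0+1$ in place of $C_0$. Since $\sum_jb_j\le2$, the induction on $m$ proves Eq.~\eqref{ind}.

\emph{Step 3: derivatives in $t$.} Repeat the last argument with $\partial_{t_i}$ in place of $\D_a$. Each derivative in $t$ either disappears or becomes a derivative in a weight, and $d$ grows by at most $2$. So every derivative of $\chi$ of order $l$ is at most $L^CM^{C_{4l}}$. The function $\chi$ does not depend on $M=n^\epsilon$, and $\epsilon$ can be taken arbitrarily small.
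\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We adapt the scheme of Ref.~\cite{Gotze}. Fix $\gamma$ and let $\chi_\gamma(b)=\partial_t^\gamma\chi(b,0)$. On polynomials in commuting symbols $D_1,D_2,\dots$, define a linear functional by
\[
[D_{k_1}\cdots D_{k_i}]_{n,\beta}=\partial_{z_1}^{k_1}\cdots\partial_{z_i}^{k_i}\chi_\gamma(\underbrace{\beta,\dots,\beta}_n,z_1,\dots,z_i)\Big|_{z=0}.
\]
When $n\beta=1+O(1/n)$, each of these numbers is $O(n^{1/2})$ by Proposition \ref{P}.

Let $\mathsf E(\beta)=1+\sum_{k\ge1}\beta^kD_k/k!$. We write $\simeq$ for an equality that holds up to any prescribed power of $1/n$ once the series are truncated far enough. By symmetry and Taylor's formula in one weight, every polynomial $P$ satisfies
\[
[P]_{n+1,\beta}\simeq[P\mathsf E]_{n,\beta},\qquad\partial_\beta[P]_{n,\beta}\simeq n[P\mathsf E']_{n-1,\beta}\simeq n[P\mathsf E'/\mathsf E]_{n,\beta}.
\]
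Let $Y_{n,\beta}=\exp(D_1-n\ln\mathsf E(\beta))$. This is a power series in the two small quantities $\beta$ and $1-n\beta$, with constant term $1$. The relations above give
\[
\partial_\beta[PY_{n,\beta}]_{n,\beta}\simeq0,\qquad[PY_{n+1,\beta}]_{n+1,\beta}\simeq[PY_{n,\beta}]_{n,\beta}.
\]
Move $\beta$ from $1/n$ to $1/(n+1)$, increase $n$ by one, and sum the errors over $n$. It follows that $[P]_\infty=\lim_n[P]_{n,1/n}$ exists and that $[PY_{n,1/n}]_{n,1/n}\simeq[P]_\infty$. Applying this to the coefficients of $Y_{n,1/n}^{-1}$, we obtain the complete expansion
\begin{equation}\label{gotze}
\chi_\gamma(1/n,\dots,1/n)\simeq[Y_{n,1/n}^{-1}]_\infty=[1]_\infty+\frac{[D_2-D_1^2]_\infty}{2n}+\cdots .
\end{equation}

Now take $n=N$ and $t=(N^{-1/q},N^{-1})$. By Proposition \ref{P}, the Taylor polynomial of $\chi$ in $t$ of degree less than $m$ has error $O(N^{1/2}|t|^m)$. Insert Eq.~\eqref{gotze} in its coefficients and use Lemma \ref{L2}. This gives the expansion of Theorem \ref{T1}. The coefficient of $t_1^k$ involves only $\eta_0,\dots,\eta_k$. It vanishes for $k\ge1$ when $\eta$ is constant near the origin.\qed

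\section{Finite size corrections}\label{S4}

\subsection{Corrections due to the coefficients $\eta_k$}

Take equal weights and $c_0=1/(3m)$. By Lemma \ref{L4} and Proposition \ref{P}, the polynomial $\mathcal E^{[m]}$ and the corresponding Taylor polynomial of $\chi$ differ by $O(n^{\epsilon-1/3})$ on the disk $|t|\le n^{-c_0}$. Their coefficients therefore differ by $O(n^{\epsilon-c_0})$. So the Taylor coefficients of $\chi$ converge to those of $\mathcal E$. Setting $t_2=0$ proves Eq.~\eqref{series}.

Let a dot denote a derivative in $t_1$ or $t_2$, and put $g_t=\e^{-G_t}$. Integrate $\dot G_t=\dot K_tg_t-K_t(g_t\dot G_t)$ against $g_t$. This gives
\begin{equation}\label{envelope}
\dot{\mathcal E}=-\int(1+G_t)g_t\dot G_t=-\langle g_t,\dot K_tg_t\rangle .
\end{equation}
Since $\sqrt g\,G_1=a_1(1+T)^{-1}k_1$, expanding Eq.~\eqref{envelope} to first order in $t_1$ gives Eq.~\eqref{c2}. This proves Theorem \ref{T2}(i).

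\subsection{Correction due to the fluctuations}

At $t=0$ we have $\partial_{t_2}\lambda_t=\lambda\Lambda$. Equations \eqref{gotze} and \eqref{envelope} thus give $c_{0,1}=F_r^T+\frac12[D_2-D_1^2]_\infty$, where $\gamma=0$.

To evaluate the last term we differentiate at fixed $\xi$, first for positive weights. The potentials maximize $\sum_kb_k\xi_kv_k-\e^\phi$, and at the maximum $\e^\phi=\sum_kb_k\xi_k$ is linear in $b$. With $\dot v=\dd v/\dd b_{a'}$, we get
\begin{equation}\label{second}
\frac{\dd^2(\e^\phi W)}{\dd b_a\,\dd b_{a'}}=-\partial_{b_a}\partial_{b_{a'}}\e^\phi-\sum_kb_k(\partial_{b_a}\xi_k)\dot v_k-\xi_a\xi_{a'}\e^{-\phi}.
\end{equation}
By Lemma \ref{L1}, the first and second derivatives are at most $R^C$ on $\{|\phi|\le1\}$. So we can differentiate under the expectation and restrict it to $\Omega$.

On $\Omega$, Eqs.~\eqref{bar} and \eqref{defect} give $|\D_{a'}\ln\xi_k|\le L^CM^{-q}$. These two equations concern values only, and they also hold for $k=a'$. By Eq.~\eqref{max}, $|\dot v_k-\theta(v_k,v_{a'})|\le L^CM^{-q}$. Moreover, the barred version of $\partial_{b_a}\xi_k$ is $-\nu_{v_a}/\sqrt g$, evaluated at $v_k$. By Eq.~\eqref{LLN}, the expression \eqref{second} is therefore $\mathcal K(v_a,v_{a'})+o(1)$, uniformly in the weights, where
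\[
\mathcal K(z,z')=\langle\ell_z,\ell_{z'}\rangle+\langle\nu_z,\mathsf A^{-1}\nu_{z'}\rangle-\mathcal H(z)\mathcal H(z')-G(z)G(z').
\]
This kernel is continuous and has polynomial growth. Hence, with $V'$ an independent copy of $V$,
\begin{equation}\label{KK}
[D_2-D_1^2]_\infty=\E\mathcal K(V,V)-\E\mathcal K(V,V').
\end{equation}

The variable $G(V)$ is exponential with mean one. Decompose each function $X(V)$ orthogonally as $\E X+(G(V)-1)X^1+\hat X$, where $X^1=\int X'Gg$. We find
\[
\E\ell_V=u,\qquad\ell^1=Tu,\qquad\mathcal H^1=\|u\|^2,\qquad\nu^1=u-\mathsf Au .
\]
So $\hat\ell$ is the vector defined in the Introduction. It is orthogonal to $\psi_0$, because $\langle\psi_0,\ell_z\rangle=G(z)$. We also have $\langle u,\psi_0\rangle=1$ and $\mathsf A\psi_0=u$. The component along $G(V)-1$ contributes to Eq.~\eqref{KK} the amount
\[
\|Tu\|^2+\langle u-\mathsf Au,\psi_0-u\rangle-\|u\|^4-1=-\|u\|^2 .
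\]
For the remaining component, $\hat\nu=T\hat\ell-\hat{\mathcal H}u$. On $\psi_0^\perp$ the operators $\mathsf A^{-1}$ and $(1-T^2)^{-1}$ have the same quadratic form. Hence
\[
\|\hat\ell\|^2+\langle\hat\nu,\mathsf A^{-1}\hat\nu\rangle-\hat{\mathcal H}^2=\langle\hat\ell,(1-T^2)^{-1}\hat\ell\rangle .
\]
Since $\|u\|^2=\|\psi_0\|^{-2}+\|\Pi u\|^2=-2F_r^F+\|\Pi u\|^2$, Theorem \ref{T2}(ii) follows.

\subsection{Application: the $r=0$ case}

Here $G(y)=\ln(1+\e^y)$ and $F_0^F=-1$. At $t=0$ the costs are exponential. By Refs.~\cite{LW,NPS}, up to an exponentially small error,
\[
\chi=\sum_{k\le N}k^{-2}=\zeta(2)-\frac1N+\frac1{2N^2}+O(N^{-3}).
\]
The coefficient of $1/N$ is $F_0^F+\delta_0$, so $\delta_0=0$.

To prove Theorem \ref{T3}, we choose $\Theta$ independent of its second argument. Near the origin it is then the hazard rate $1+\beta_1w+\beta_2w^2+\cdots$. There is a single parameter $t=1/N$, and we need the first two Taylor coefficients in $t$.

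Costs with hazard rate $\lambda_t/N$ can be written as $\Lambda_t^{-1}(Nw_{ij})$, with $w_{ij}$ exponential of mean one. Let $\pi^*$ be the optimal permutation for $w$, which is almost surely unique. We differentiate the optimal cost at $t=0$, using dominated convergence. Up to an exponentially small error, the linear term is
\begin{equation}\label{linear}
\frac1N\partial_t\chi=-\frac{\beta_1}2\,\E\sum_iw_{i\pi^*(i)}^2=-\frac{2\beta_1}{N+1}\sum_{k\le N}\frac1{k^3}.
\end{equation}
The second equality is proved in Appendix \ref{AC}.

By Eq.~\eqref{gotze}, the coefficient of $t^2$ equals, up to $O(1/N)$, the expression for $c_{2,0}$ in Eq.~\eqref{c2} with $\beta_i$ in place of $a_i$. Since $\int g(x)g(w-x)\dd x=w/(\e^w-1)$, we have $\langle g,K^{(2)}g\rangle=6\zeta(4)$. Appendix \ref{AC} shows that $\langle k_1,(1+T)^{-1}k_1\rangle=Q$. All later terms of the expansion are $O(N^{-3})$. Adding the three contributions proves Theorem \ref{T3}.

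\section{The limiting case $r\to+\infty$}\label{S5}

We now complete the proof of Theorem \ref{T2}(iii). Let $\varepsilon=1/q\le\frac12$. As in Refs.~\cite{HBM,CDMS}, substitute $y=\Gamma(q+1)^{\varepsilon}(\frac12+\varepsilon x)$. We keep the same symbols in the new variable, so that $\Lambda(x)=(1+\varepsilon x)_+^q$ and $\lambda=\Lambda'$. Then $\delta_r$ is the expression \eqref{delta} in the new variable, multiplied by $\varepsilon\Gamma(q+1)^\varepsilon$. This factor tends to $1/\e$.

We first need bounds that are uniform in $q$. Let $G(x_0)=1$. Then $G(x)\ge\Lambda(x+x_0)/\e$, so $x_0\le C$ and $\Lambda(V+x_0)\le\e G(V)$. Thus $\Lambda(V+x_0)$ has mean one and bounded variance. Since $\Lambda(x)\le\e^x$, the Paley--Zygmund inequality gives $g(x_1)\ge c$ at $x_1=-x_0-1$. From $G(x_1)\ge g(x_1)\Lambda(2x_1)$ we get $x_1\le C$. So $|x_0|\le C$ and $g(x)\le C\e^{-cx_+^2}$. This bound justifies the limits below.

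Uniformly in $x\in\R$,
\[
\Lambda(x)=\e^x\big[1-\tfrac\varepsilon2x^2+O(\varepsilon^2(1+x^4))\big],\qquad
\lambda(x)=\e^x\big[1-\varepsilon x-\tfrac\varepsilon2x^2+O(\varepsilon^2(1+x^4))\big].
\]
As $G(x)=\E\Lambda(x+V)$ and $\E G(V)=1$, we obtain $\E\e^V=1+O(\varepsilon)$ and $G(x)\to\e^x$. Put $f_0=\sqrt g\,\e^x$ and $\beta=\E V\e^V$. Expanding $\psi_0=\sqrt g\,\E\lambda(\cdot+V)$ in the relation $\Pi\psi_0=0$ gives
\[
\Pi f_0=\varepsilon\Pi\big[(\tfrac12x^2+(1+\beta)x)f_0\big]+O(\varepsilon^2).
\]
Therefore, in $L^2$,
\[
\Pi\ell_z=\varepsilon\e^z(1+\beta-z)\Pi(xf_0)+O(\varepsilon^2\e^z(1+z^4)),\qquad\Pi u=\E\Pi\ell_V=\varepsilon\Pi(xf_0)+O(\varepsilon^2).
\]
Also $T=\langle f_0,\cdot\rangle f_0+O(\varepsilon)$, so $\|T\Pi\|\to0$.

The number $\|\Pi(xf_0)\|^2$ tends to the variance of $\ln\xi$ under the density $\xi\e^{-\xi}$, which is $\zeta(2)-1$. For an exponential variable $\xi$, the component of $\xi\ln\xi$ orthogonal to $1$ and $\xi$ has squared norm
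\[
\Gamma''(3)-\Gamma'(2)^2-(\Gamma'(3)-\Gamma'(2))^2=2\zeta(2)-3 .
\]
So the expression \eqref{delta} is $\frac12\varepsilon^2(\zeta(2)-1)(2\zeta(2)-4)+o(\varepsilon^2)$, as required.

\section{Conclusions}\label{S6}

For costs with finite mean that satisfy Eq.~\eqref{law}, we have shown that $\hat E_r(N)$ has a complete asymptotic expansion in $N^{-1/(r+1)}$ and $N^{-1}$. We have identified all the coefficients $c_{k,0}$, the coefficient $c_{0,1}$, and the whole $N^{-2}$ correction at $r=0$. The other coefficients are given by the limits in Eq.~\eqref{gotze}, and we have not reduced them to integrals of $G$. We make no claim that the series converges. Our error bounds are also not uniform in $r$, so they do not cover the regime in which $r$ grows with $N$.

\appendix
\section{The identity for independent rows}\label{AA}

Both sides of Eq.~\eqref{Xu} are continuous under bounded perturbations of the costs. We may therefore assume that the rows have a density.

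Take $m$ rows with supplies $x_i\ge0$. Let $P(x)$ be the integral of the optimal transportation cost over all demands $y\in\R_+^N$ with $\sum y_j=\sum x_i$, against $\dd y_1\cdots\dd y_{N-1}$. For almost all $(x,y)$ the optimal plan is unique and is supported on a spanning tree $\mathcal T$. Every nonnegative flow on such a tree is optimal for its marginals, and the map from flows to marginals is unimodular. Let $d_i$ be the degree of row $i$. Summing over these trees gives
\[
P(x)=\sum_{\mathcal T}\prod_k\frac{x_k^{d_k-1}}{(d_k-1)!}\sum_{(i,j)\in\mathcal T}\frac{x_iw_{ij}}{d_i},\qquad
\frac{(\sum_ix_i)^{N-1}}{(N-1)!}=\sum_{\mathcal T}\prod_k\frac{x_k^{d_k-1}}{(d_k-1)!}.
\]
In particular, $P$ is a homogeneous polynomial of degree $N$.

Let $m=N$. By the second formula, for each $i$ exactly one tree has $d_i=1$ and all other $d_k=2$. When it is rooted at $i$, every row has one child. So it contains a perfect matching, which must be the optimal one. The coefficient of $x_1\cdots x_N$ in $P$ is thus the optimal assignment cost.

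For general $m$, setting $x_i=0$ deletes row $i$. Hence each coefficient depends only on the rows in its monomial, and it is bounded by a constant times the sum of their norms. Take $x_i=1/m$ and let $m\to\infty$. Only $O(m^{N-1})$ monomials have a repeated variable, so $\E P$ tends to the average assignment cost divided by $N!$. On the other hand, the empirical law of the rows converges to their law in mean Wasserstein distance. By linear programming duality, $\E P\to\E W(p)/(N-1)!$. This proves Eq.~\eqref{Xu}.

\section{Properties of $G$ and $T$}\label{AB}

We prove Lemma \ref{LG}.

\emph{Existence.} Let $\xi,\xi'$ be independent exponential variables of mean one. Over nondecreasing functions $U$ with $\E U(\xi)_+^{q+1}<\infty$, minimize
\[
\Phi(U)=\frac{\E(U(\xi)+U(\xi'))_+^{q+1}}{2\Gamma(q+2)}-\E\,\xi U(\xi).
\]
Choose $x_*$ with $\E\,\xi1_{\xi>x_*}=\frac14$, and let $\beta=U(x_*)_-$. Then
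\[
\Phi(U)\ge c\,\E(U-\beta)_+^{q+1}-\E\,\xi(U-\beta)_++\beta/2 .
\]
Along a minimizing sequence, $\beta$, $\E U_+^{q+1}$ and $\E\,\xi U_-$ are therefore bounded. Helly's theorem, Fatou's lemma and the uniform integrability of $\xi U_+$ give a minimizer.

Increasing rearrangement does not increase $\Phi$, so all bounded variations of $U$ are allowed. They give $G(V)=\xi$, where $V=U(\xi)$ and $G(y)=\E\Lambda(y+V)$. Thus $V$ is unbounded above, and $G$ is an increasing bijection onto $(0,\infty)$. It follows that $\mathbb P(V>y)=\e^{-G(y)}$, which is Eq.~\eqref{MP}.

\emph{Bounds and uniqueness.} Any solution satisfies $G(y)=\E\Lambda(y+V)$. Hence $c(y-C)_+^q\le G(y)\le C(1+y_+)^q$, and then $G(y)\le C\e^{-c|y|^q}$ for $y<0$.

Given two solutions, let $S=G^{-1}(\xi)+G^{-1}(\xi')$, and define $\tilde S$ in the same way. Since $\E[\Lambda(S)\,|\,\xi]=\xi=\E[\Lambda(\tilde S)\,|\,\xi]$, we have
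\[
\E(\Lambda(S)-\Lambda(\tilde S))(S-\tilde S)=0 .
\]
So $S=\tilde S$ whenever $S>0$. Taking $\xi'$ large shows that $G^{-1}-\tilde G^{-1}$ is constant, and hence zero.

\emph{Regularity.} Split $\lambda=\lambda h+\lambda(1-h)$. The second part contributes to $Kg$ an element of $\mathcal P$. The Fourier transform of $\lambda h$ is a symbol of order $-q$, so convolution with it raises local H\"older--Zygmund regularity by $q$. Iterating in $G=K\e^{-G}$ gives $G\in\mathcal P$.

Equation \eqref{tail} holds for $g$, with $R=2+|y|$. It gives
\[
|K^{(\beta)}(gP)(y)|\le R^Cg(-y),\qquad G'(y)=\E\lambda(y+V)\ge R^{-C}g(-y).
\]
The derivatives of $K^{(\beta)}(gP)$ and of $G'=K(gG')$ are again of the form $K^{(\beta)}(g\tilde P)$, with $\tilde P\in\mathcal P$. This proves the claims on $K^{(\beta)}(gP)/G'$ and on the density $gG'$.

\emph{The operator $T$.} The part $\lambda(1-h)$ gives a Schwartz kernel, since $x+y\ge0$ implies $\max(x,y)=\max(|x|,|y|)$. The part $\lambda h$ maps $H^s$ to $H^{s+q}$. It is compact on $L^2$, because $\lambda h$ is integrable and $g(x)g(y)$ decays along the strip $0\le x+y\le1$.

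The operator $T^2$ is positivity improving, and $T\psi_0=\psi_0>0$. The Perron--Frobenius theorem then gives $\|T\Pi\|<1$. Since $\langle u,\psi_0\rangle=1$, both $1+T$ and $\mathsf A$ are positive definite compact perturbations of the identity. So they are invertible on $L^2$, and the smoothing property of $T$ extends this to every $H^s$.

\section{Sums and integrals in the $r=0$ case}\label{AC}

We first prove the second equality in Eq.~\eqref{linear}. In an exponential matrix, consider the optimal costs of assigning the first $N-1$ rows when one column is deleted. Order them as $T_1<\dots<T_N$. Nair, Prabhakar and Sharma \cite{NPS} proved that the increments $T_{i+1}-T_i$ are independent and exponential, with rates $i(N-i)$.

The last row uses the column $j^*$ that minimizes $T_j+w_{Nj}$. Run a clock from $T_1$, and call stage $i$ the period after $T_i$ and before either $T_{i+1}$ or the minimum. During this stage the minimum is reached at rate $i$. So the stage lasts an exponential time of rate $i(N+1-i)$ and, independently, it is the final one with probability $1/(N+1-i)$. Hence the final stage $k$ is uniform on $\{1,\dots,N\}$, and $j^*$ is uniform on $\{1,\dots,k\}$. The cost $w_{Nj^*}$ is the total duration of stages $j^*,\dots,k$. It follows that
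\[
\frac N2\E w_{Nj^*}^2=\sum_{i\le j\le k\le N}\frac1{(N+1-i)\,j\,(N+1-j)\,k}=\frac2{N+1}\sum_{i\le j\le k\le N}\frac1{(N+1-i)\,j\,k},
\]
by partial fractions in $j$ and reflection of the indices. The last sum equals $\sum_{m\le N}m^{-3}$, a case of an identity of Maesaka, Seki and Watanabe \cite{MSW}. To check it, use the first of the following formulas once and the second twice:
\[
\sum_{i\le j}\frac1{N+1-i}=\sum_{m=1}^N\frac1m\binom jm\Big/\binom Nm,\qquad\sum_{j\le k}\frac1j\binom jm=\frac1m\binom km .
\]

We next evaluate $\langle k_1,(1+T)^{-1}k_1\rangle$. For $r=0$ we have $k_1=\sqrt g\,\mathcal H$ and $G'(y)=1-g(y)=g(-y)$. Write $(1+T)^{-1}k_1=\psi_0\vartheta$, with $\vartheta\in\mathcal P$. The required quantity is then $\E\,\vartheta(V)\mathcal H(V)$.

Let $P(y)=\vartheta(y)+\vartheta(-y)$. Differentiating $G'\vartheta+K(gG'\vartheta)=\mathcal H$ gives $\vartheta'+gP=G/G'$. Combining this equation with its reflection, we get $(gG'P)'=-(G(y)G(-y))'$. Therefore
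\[
gG'P=-G(y)G(-y),\qquad\vartheta'=G(y)(1+G(-y))/G'(y).
\]
Use the variable $s=g(y)$, and put $A=-\ln s$, $B=-\ln(1-s)$ and $D(s)=\int_0^s\frac{-\ln s'}{1-s'}\dd s'$. We have
\[
\E\mathcal H(V)=\zeta(2),\qquad\E\vartheta(V)=-\frac12\int_0^1\frac{AB\,\dd s}{s(1-s)}=-\zeta(3),
\]
and $\E(\mathcal H(V)-\zeta(2))1_{V>y}=\frac12sA^2+(1-s)D$. Hence
\[
\E\,\vartheta(V)\mathcal H(V)=-\zeta(2)\zeta(3)+\int_0^1\frac{A^3(1+B)}{2(1-s)^2}\dd s+\int_0^1\frac{AD}{s(1-s)}\dd s+\int_0^1\frac{ABD}{s(1-s)}\dd s .
\]

We use Euler's evaluations
\[
\sum_{j<k}\frac1{jk^3}=\frac{\zeta(4)}4,\qquad\sum_{j<k}\frac1{jk^4}=2\zeta(5)-\zeta(2)\zeta(3).
\]
After an integration by parts, the first integral is $\frac32\int_0^1\frac{A^2B}{s(1-s)}\dd s=\frac{15}4\zeta(4)$. The second is $3\zeta(4)+\frac12\zeta(2)^2=\frac{17}4\zeta(4)$. Since $D(s)+D(1-s)=\zeta(2)+AB$, the third is
\[
\zeta(2)\zeta(3)+\int_0^1\frac{A^2B^2}s\dd s=8\zeta(5)-3\zeta(2)\zeta(3).
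\]
The total is $8\zeta(4)+8\zeta(5)-4\zeta(2)\zeta(3)=Q$.

\end{document}
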